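\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\LR}{\mathit{L\mskip-1muR}}
\newcommand{\F}{\mathcal F}
\newcommand{\half}{\tfrac12}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\err}{\varepsilon}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the largest likelihood ratios that can correspond to small
$p$-values for testing a point hypothesis in repeated experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kager and Meester showed that in $n$ tosses of a coin, a small $p$-value
corresponds to a likelihood ratio of about $1/(p\sqrt{2n\ln(1/p)}\,)$ for a
uniform versus a fair success probability. We ask whether another experiment
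or another prior can do better. We allow i.i.d.\ observations in any space,
any point null hypothesis and any fixed proper prior. If the null median of
the likelihood ratio is $O(n^{-1/2})$, then among any $K$ $p$-values that
differ pairwise by a factor of at least~2, there is one at which the
likelihood ratio is at most $C/(p\sqrt{nK})$ for infinitely many~$n$, where
$C$ depends only on the bound for the median. The coin attains this order.
In particular, Wagenmakers' $3p\sqrt n$ rule overstates the evidence by a
diverging factor in every such model, as first $n\to\infty$ (along a
subsequence) and then $p\downarrow0$. We construct models in which this
divergence is arbitrarily slow along a sparse sequence of $p$-values. Our
main tool is a finite-sample version of Markov's inequality for likelihood
ratios, averaged over~$n$, in which the median replaces the mean.
\end{abstract}

\medskip\noindent
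\textit{Key words and phrases}: $p$-value; likelihood ratio; Bayes factor;
Jeffreys--Lindley paradox; misleading evidence; asymptotics.

\section{Introduction}
\label{s: intro}

Published studies usually report a $p$-value and a sample size, while a reader
who wants to weigh the evidence would often prefer a likelihood ratio. Rules
that convert the former into the latter go back to \cite{jeffreys1936}.
\cite{wagenmakers2022} proposed $3p\sqrt n$ as an approximation to the inverse
likelihood ratio for small~$p$, and recent work in this direction includes
\cite{velidi2025} and \cite{aust2026}. \cite{kager2024} studied the question
in detail for coin tosses. For a uniformly distributed success probability
versus a fair coin they found
\begin{equation}
	\label{KM}
	\LR \approx \frac{1}{p\sqrt{2n\ln(1/p)}}
\end{equation}
for large~$n$ and small~$p$, and they suggested that this formula should take
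the place of the $3p\sqrt n$ rule. In their closing discussion they express
the expectation that $p$-values and likelihood ratios also scale differently
in situations where exact computations are out of reach.

In this article we determine how far Equation~\eqref{KM} can be improved by
changing the experiment or the alternative hypothesis. The logarithm in the
formula comes from the tail of the normal distribution. One might therefore
hope to remove it with a nonregular model or a prior on an
infinite-dimensional space, while keeping the factor~$n^{-1/2}$. We prove that
this is impossible when the observations are i.i.d.\ and the null hypothesis
is a point hypothesis. In any such model, Equation~\eqref{KM} is an upper
bound, up to a constant, for most $p$-values on a logarithmic scale. There can
be exceptional $p$-values. We bound their number, and we construct examples
showing that this bound has the right order.

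Like Kager and Meester, we speak of a \emph{likelihood ratio} also when the
parameter is integrated out under the alternative hypothesis, in which case
many authors would say \emph{Bayes factor}. Our priors are always proper and
do not depend on~$n$ or on the data.

The earlier results that we know of are of two kinds. Those of the first kind
concern particular classes of models. For a regular model with $d$~parameters,
Laplace's method gives the analogue of Equation~\eqref{KM}, with a
factor~$n^{-d/2}$; see \cite{rubin1965} for the related asymptotics of error
probabilities averaged over the prior. For analytic singular models,
\cite{watanabe2009} proved that the suitably rescaled marginal likelihood
ratio converges in distribution. Results of the second kind do not involve~$n$.
Examples are the calibrations of \cite{vovk1993} and \cite{sellke2001}, and
the bound~$1/y$ on the null probability of a likelihood ratio of at least~$y$
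\citep{ville1939, royall2000}. These say nothing once the likelihood ratio is
multiplied by a power of~$n$. Our bounds apply on that finer scale and need no
regularity of the model or the prior. To our knowledge the four theorems below
are new. We credit the ideas that we borrow where we use them.

Section~\ref{s: results} contains the statements and their interpretation,
Section~\ref{s: proofs} the proofs, and Section~\ref{s: discussion} some
comments on the scope of the results.

\section{Main results}
\label{s: results}

\subsection{Markov's inequality with the median}
\label{s: median}

We observe $X_1,X_2,\dots$ with values in an arbitrary measurable space. Under
the null hypothesis~$H_0$ they are i.i.d.\ with a given distribution. Under
the alternative~$H_1$, a parameter~$\theta$ is drawn from a prior on an
arbitrary measurable space, and given~$\theta$ the observations are i.i.d.\
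with a distribution that depends measurably on~$\theta$. We call such a pair
of hypotheses a \emph{model}, and write $P$ and~$Q$ for probabilities under
$H_0$ and~$H_1$.

Let $\LR_n$ be the likelihood ratio of $X_1,\dots,X_n$ for $H_1$ versus~$H_0$,
with $\LR_0=1$. We do not assume absolute continuity: on the singular part
of~$Q$ we put $\LR_n=\infty$. For $0<p<1$ we define
\[
	\ell_n(p) = \max\{\, y\geq0 : P(\LR_n\geq y)\geq p \,\},
	\qquad \mu_n=\ell_n(\half).
\]
Thus $\mu_n$ is a median of~$\LR_n$ under~$H_0$, and $\ell_n(p)$ is the
likelihood ratio that corresponds to the $p$-value~$p$ when $\LR_n$ itself is
the test statistic. No other statistic does better: if $\LR_n\geq y$ holds
throughout some rejection region of size~$p$, then $y\leq\ell_n(p)$.

Markov's inequality says that $y\,P(\LR_n\geq y)$ is at most the null mean
of~$\LR_n$. That mean is usually equal to~1, even when the typical values
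of~$\LR_n$ are tiny. Our first theorem shows that on average over~$n$ we may
use the median instead.

\begin{theorem}
	\label{thm: median}
	Consider any model, and let $K,M\geq1$ be integers. Let $y_{i,n}$, for
	$1\leq i\leq K$ and $n\geq0$, be positive numbers that are non-increasing
	in~$n$ and satisfy $y_{i+1,n}\geq2y_{i,n}$. Then
	\[
		\sum_{n=0}^{KM-1} \sum_{i=1}^K y_{i,n}\,P(\LR_n\geq y_{i,n})
		\leq 32K \sum_{n=0}^{M-1} \mu_n.
	\]
\end{theorem}

With a single constant threshold~$y$, the theorem reads
\[
	\sum_{n<M} P(\LR_n\geq y) \leq \frac{32}{y} \sum_{n<M}\mu_n.
\]
The left-hand side is the expected number of sample sizes below~$M$ at which a
researcher could stop and report a misleading likelihood ratio of at
least~$y$. With $K$~thresholds the theorem says more than the sum of $K$ such
inequalities, because the sum on the left then runs $K$~times as far as the
one on the right. This gain will produce the logarithm in Equation~\eqref{KM}.

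\begin{remark}
	The averaging over~$n$ is needed. For a coin that always lands heads
	versus a fair coin, $\mu_n=0$ for $n\geq2$, although $2^nP(\LR_n\geq
	2^n)=1$. Our two assumptions on the hypotheses cannot be dropped either.
	Suppose $H_0$ says the coin is fair, while $H_1$ says that the first two
	tosses are heads and the others are fair. Or suppose $H_1$ says the coin
	always lands heads, while the composite hypothesis~$H_0$ gives this
	probability~$\frac14$ and says that otherwise it always lands tails. In
	both cases $\mu_n=0$ and $4P(\LR_n\geq4)=1$ for all $n\geq2$.
\end{remark}

\subsection{Limits on conversion rules}
\label{s: rules}

Fix $\gamma>0$. To study rules of the form $\LR\approx g(p)/n^\gamma$, we put
\begin{equation}
	\label{def g}
	g(p) = \liminf_{n\to\infty} n^\gamma\ell_n(p),
	\qquad
	b = \limsup_{n\to\infty} n^\gamma\mu_n.
\end{equation}
These definitions cover $p$-values from any test. Indeed, suppose that
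under~$H_0$ the $p$-values~$\hat p_n$ are asymptotically uniform and that
$n^\gamma\LR_n-h(\hat p_n)$ tends to~0 in probability, where $h$ is continuous
and non-increasing. Then $n^\gamma\LR_n$ converges in distribution, and we
have $g=h$ and $b=h(\half)$.

For the coin of \cite{kager2024} we have $\gamma=\half$ and
\begin{equation}
	\label{coin}
	g(p) = \sqrt{\pi/2}\;e^{\frac12u^2},
	\qquad \text{where } 2\,\Phi(-u)=p
\end{equation}
and $\Phi$ is the standard normal distribution function. Hence $b\approx1.573$,
and $p\,g(p)\sim(2\ln(1/p))^{-1/2}$ as $p\downarrow0$, which is
Equation~\eqref{KM}.

\begin{theorem}
	\label{thm: rules}
	Consider any model for which $b$ is finite.
	\begin{enumerate}
		\item[(a)] If $\gamma\leq1$, then for all $p_1,\dots,p_K\in(0,1)$ with
			$p_{i+1}\leq\half p_i$ we have
			\[
				\sum_{i=1}^K p_i\,g(p_i) \leq 128\,b\,K^\gamma.
			\]
			In particular, if $\gamma<1$, then $p\,g(p)\to0$ as
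			$p\downarrow0$.
		\item[(b)] If $\gamma\geq1$, then
			$p\,g(p)=O\bigl((\ln(1/p))^{\gamma-1}\bigr)$ as $p\downarrow0$.
	\end{enumerate}
\end{theorem}

Take $\gamma=\half$. For the coin and $p_i=2^{-i}$, the sum in part~(a) is
asymptotic to $\sqrt{2K/\ln2}$. So up to a constant, the coin is extremal
among all models. In any model with $b<\infty$, at least one of the $K$
$p$-values satisfies
\[
	g(p_i) \leq \frac{128\,b}{p_i\sqrt K},
\]
and all but a fraction~$\delta$ of them satisfy this bound with $128/\delta$
in place of~128. For $p_i=2^{-i}$ we have $K\geq\ln(1/p_i)$. This is the sense
in which Equation~\eqref{KM} is an upper bound for most $p$-values.

The $3p\sqrt n$ rule has $p\,g(p)=\frac13$. By part~(a), there is no model in
which it gives the right order for small~$p$ and the median is $O(n^{-1/2})$,
not even along a single sequence of $p$-values tending to zero.
\cite{velidi2025} propose a rule for tests with $d$~degrees of freedom that
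has $\gamma=\half$ and $g(p)=e^{x/2}$, where $x$ is the upper $p$-quantile of
the $\chi^2_d$ distribution. Here $p\,g(p)$ is of order $(\ln(1/p))^{d/2-1}$.
They obtain their rule from a prior that depends on~$n$ and on the data.
Part~(a) shows that for $d\geq2$, no fixed prior reproduces it in any model.

Part~(b) has no exceptional $p$-values. With $\gamma=d/2$, it says that for
$d\geq2$ the order $(\ln(1/p))^{d/2-1}$ found in regular $d$-parameter models
cannot be exceeded by any model with the same decay of the median.

\subsection{The constant in the coin-tossing formula}
\label{s: constant}

If the rescaled likelihood ratio has a limit distribution, then an integrated
form of Equation~\eqref{KM} holds with an actual limiting constant.

\begin{theorem}
	\label{thm: constant}
	Consider any model in which $n^\gamma\LR_n$ converges in distribution
	under~$H_0$ to a finite random variable. Then $b$ is finite, the limit
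	\[
		A = \lim_{p\downarrow0}\,
			\frac{1}{(\ln(1/p))^{\gamma}} \int_p^1 g(x)\,dx
	\]
	exists, and $0\leq A\leq2^\gamma(2\gamma+1)\,b$. If moreover $p\,g(p)$ is
	monotone for small~$p$, then
	\[
		g(p) = \bigl(\gamma A+o(1)\bigr)\,\frac{(\ln(1/p))^{\gamma-1}}{p}
		\qquad\text{as } p\downarrow0.
	\]
\end{theorem}

For the coin, Equation~\eqref{coin} gives $\int_p^1g=u$, so that $A=\sqrt2$.
For $\gamma=\half$ the theorem gives $A\leq2\sqrt2\,b$. Thus a model that is
covered by the theorem and has the same~$b$ as the coin can improve the
integrated form of Equation~\eqref{KM} by a factor of at most $2b<3.2$. In the
other direction there is no bound. If $H_0$ says a coin never lands heads, and
under~$H_1$ the success probability has density $\gamma\theta^{\gamma-1}$,
then $g$ is constant and $A=0$.

There is a simple intuition for these results. The integral $\int_p^1\ell_n$
is the probability under~$H_1$ that the best test of size~$p$ does not reject.
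By repeating a test of constant size, we can reach size~$p$ with about
$\ln(1/p)$ times as many observations. So the integral should be at most of
the order of the median at sample size $n/\ln(1/p)$, which is
$(\ln(1/p)/n)^\gamma$. Formal differentiation with respect to~$p$ then gives
the shape of Equation~\eqref{KM}. An inequality cannot be differentiated,
however, and we show next that for $\gamma<1$ the resulting pointwise bound is
false.

\subsection{Models with exceptional $p$-values}
\label{s: examples}

For the coin, the bound in Theorem~\ref{thm: rules}(a) is attained by
consecutive powers of~$\half$. In other models it is attained by $p$-values
that are as far apart as we like.

\begin{theorem}
	\label{thm: examples}
	For every $\gamma>0$ there is a constant $c>0$ with the following
	property. Let $0=a_0<a_1<a_2<\cdots$ be integers whose successive
	differences are non-decreasing, and put $p_k=2^{-a_k-7}$. Then there is a
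	model in which $n^\gamma\LR_n$ converges in distribution under~$H_0$ to a
	finite random variable, $b\leq2\,\Gamma(3+\gamma)$, and
	\[
		p_k\,g(p_k) \geq c\,k^{\gamma-1} \qquad\text{for all } k\geq1.
	\]
\end{theorem}

For $\gamma\leq1$, summing over $k\leq K$ shows that Theorem~\ref{thm:
rules}(a) is sharp up to a constant, for all~$K$ at once and along any such
sequence. The choice $a_k=k$ shows that the order in part~(b) is sharp too.

Now let $\gamma<1$, and let $\err(p)$ be any positive function that tends
to~0 with~$p$. We can let $a_k$ grow so fast that $\err(p_k)\leq1/k$. In the
resulting model,
\[
	\limsup_{p\downarrow0}\,\frac{p\,g(p)}{\err(p)} = \infty.
\]
So the convergence $p\,g(p)\to0$ has no universal rate. In particular, at
exceptional $p$-values one can beat Equation~\eqref{KM} by an unbounded
factor, and come within an arbitrarily slowly growing factor of the $3p\sqrt
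n$ rule.

\section{Technical proofs}
\label{s: proofs}

Let $\F_n$ be the $\sigma$-field generated by $X_1,\dots,X_n$. For $t\geq1$ we
define a function of $t$~observations by
\[
	f_t = \frac{\one\{\LR_t\leq\mu_t\}}{2\,P(\LR_t\leq\mu_t)}.
\]
Since $\mu_t$ is a median, we have
\begin{equation}
	\label{ft}
	0\leq f_t\leq1, \qquad E_P f_t=\half, \qquad E_Q f_t\leq\half\mu_t.
\end{equation}
We write $e_t(\theta)=E_Q(f_t\mid\theta)$. By $\bar f_{r,t}$ we denote the
average of the values of~$f_t$ on the first $r$ disjoint blocks of
$t$~consecutive observations. The blocks are identically distributed
under~$Q$, and they are i.i.d.\ under~$P$ and under~$Q$ given~$\theta$.
Strengthening a test by repeating it on blocks is a classical device in
Bayesian asymptotics; see \cite{schwartz1965}.

We use two standard inequalities. A non-negative martingale with mean~$m$ ever
exceeds~$x$ with probability at most~$m/x$ \citep{ville1939}. An average of
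$r$ independent $[0,1]$-valued variables deviates from its mean by at
least~$s$ in a given direction with probability at most~$e^{-2rs^2}$
\citep{hoeffding1963}.

\subsection{Proofs for Section~\ref{s: median}}
\label{s: proofs median}

We work under~$Q$. There, the left-hand side in Theorem~\ref{thm: median}
measures how long the likelihood ratio stays just above the thresholds. We
bound this time by the decrease of a bounded supermartingale, much as Tanaka's
formula is used to bound a local time.

Put $Z_n=1/\LR_n$, which is finite $Q$-almost surely. For $\F_n$-measurable
$h\geq0$ we have $E_Q(Z_nh)=E_P(h;\,\LR_n>0)$. If instead $h\geq0$ is a
bounded function of $X_{n+1},\dots,X_{n+t}$, then
\begin{equation}
	\label{future}
	E_Q(Z_{n+t}\,h\mid\F_n) \leq Z_n\,E_P h.
\end{equation}
To see this, let $D\in\F_n$ and $D'=D\cap\{\LR_n>0\}$. Then $Q(D\setminus
D')=0$, and by independence under~$P$,
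\[
	E_Q(Z_{n+t}\,h;\,D) \leq E_P(h;\,D') = P(D')\,E_Ph = E_Q(Z_n;\,D)\,E_Ph.
\]

Next we choose a block length for each time~$n$. For fixed $t\geq1$, the
process
\[
	w_{t,n} = E_Q\bigl(e_t(\theta)\mid\F_n\bigr)
	= E_Q\bigl(f_t(X_{n+1},\dots,X_{n+t})\mid\F_n\bigr), \qquad n\geq0,
\]
is a non-negative martingale with mean at most~$\half\mu_t$. Let $\sigma_t$ be
the first~$n$ with $w_{t,n}>\frac14$, and put $\sigma_0=0$. Ville's inequality
and $\mu_0=1$ give
\begin{equation}
	\label{sigma}
	Q(\sigma_t<\infty) \leq 2\mu_t, \qquad t\geq0.
\end{equation}
Let $T_n=\min\{t\geq1:\sigma_t>n\}$, with $\min\emptyset=\infty$. Then $T_n$
is $\F_n$-measurable and non-decreasing in~$n$, and $T_n>t$ implies
$\sigma_t\leq n$.

Define $\psi(x)=x-x\ln x$ for $0<x\leq1$, with $\psi(0)=0$ and $\psi(x)=1$ for
$x>1$. This function is concave and non-decreasing, and its tangents give
\begin{equation}
	\label{tangent}
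	\psi(x)\leq a-x\ln a, \qquad x\geq0,\quad 0<a\leq1.
\end{equation}
We set
\[
	\Psi_n=\sum_{i=1}^K\psi\bigl(\half y_{i,n}Z_n\bigr), \qquad
	G_n=\sum_{i=1}^K y_{i,n}Z_n\,\one\{y_{i,n}Z_n\leq1\}.
\]
The spacing of the thresholds gives $G_n\leq2$, and we have
\begin{equation}
	\label{EG}
	E_QG_n=\sum_{i=1}^K y_{i,n}\,P(\LR_n\geq y_{i,n}).
\end{equation}
By Equation~\eqref{future} with $h=1$, the monotonicity of the thresholds and
Jensen's inequality, each term of~$\Psi_n$ is a supermartingale. Hence
$\Delta_k=\Psi_k-E_Q(\Psi_{k+1}\mid\F_k)$ is non-negative. Since
$0\leq\Psi_n\leq K$, we have $E_Q(\sum_{k\geq n}\Delta_k\mid\F_n)\leq K$ for
every~$n$. Applying this on $\{\sigma_t=n\}$, summing over~$n$ and using
Equation~\eqref{sigma}, we obtain
\begin{equation}
	\label{budget}
	E_Q\sum_{k\geq0}\Delta_k\,\one\{\sigma_t\leq k\} \leq 2K\mu_t,
	\qquad t\geq0.
\end{equation}

The key step is to show that on the event $\{\sigma_t>n\}$,
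\begin{equation}
	\label{drop}
	\frac{G_n}{14} \leq \Psi_n-E_Q(\Psi_{n+t}\mid\F_n)
	= E_Q\Bigl(\,\sum_{k=n}^{n+t-1}\Delta_k \Bigm| \F_n\Bigr).
\end{equation}
Fix~$i$, and write $z=\half y_{i,n}Z_n$, $\xi=\half y_{i,n+t}Z_{n+t}$ and
$f=f_t(X_{n+1},\dots,X_{n+t})$. By Equations \eqref{ft} and~\eqref{future},
the conditional expectations of $\xi f$ and $\xi(1-f)$ given~$\F_n$ are both
at most~$\half z$. On $\{\sigma_t>n\}$, that of~$f$ is at most~$\frac14$.
Suppose $0<z\leq\half$. Equation~\eqref{tangent} with $a=2z$ and $a=\frac23z$
gives
\[
	\psi(\xi) \leq f\,\bigl(2z-\xi\ln(2z)\bigr)
		+ (1-f)\,\bigl(\tfrac23z-\xi\ln(\tfrac23z)\bigr).
\]
Both logarithms are non-positive, so on $\{\sigma_t>n\}$ we get
\[
	E_Q\bigl(\psi(\xi)\mid\F_n\bigr)
	\leq z-\half z\ln(2z)-\half z\ln(\tfrac23z)
	= \psi(z)-\half z\ln\tfrac43
	\leq \psi(z)-\frac z7.
\]
In this case the $i$th term of~$G_n$ equals~$2z$. If $z=0$ or $z>\half$, that
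term vanishes and the supermartingale property suffices. Summing over~$i$
proves Equation~\eqref{drop}.

Now let $D_n\in\F_n$ be events on which $T_n$ is almost surely finite. We
integrate Equation~\eqref{drop} over $D_n\cap\{T_n=t\}$, and sum over $t$
and~$n$. This yields
\begin{equation}
	\label{count}
	\sum_{n\geq0}E_Q(G_n;\,D_n) \leq 14\,E_Q\sum_{k\geq0}\Delta_k\,\nu_k,
\end{equation}
where $\nu_k$ is the number of $n\leq k$ for which $D_n$ occurs and $k-n<T_n$.

Take $D_n=\{T_n\leq M\}$. Because $T_n$ is non-decreasing,
\[
	\nu_k \leq \min(T_k,M) = \sum_{t=0}^{M-1}\one\{T_k>t\}
	\leq \sum_{t=0}^{M-1}\one\{\sigma_t\leq k\}.
\]
Equations \eqref{budget} and~\eqref{count} therefore give
\[
	\sum_{n\geq0}E_Q(G_n;\,T_n\leq M)\leq28K\sum_{t<M}\mu_t.
\]
On the other hand, $Q(T_n>M)\leq2\mu_t$ for every $t<M$ by
Equation~\eqref{sigma}. Since $G_n\leq2$, it follows that
\[
	\sum_{n<KM}E_Q(G_n;\,T_n>M) \leq 4KM\min_{t<M}\mu_t
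	\leq 4K\sum_{t<M}\mu_t.
\]
Adding the last two bounds and using Equation~\eqref{EG} proves
Theorem~\ref{thm: median}.

\subsection{Proofs for Section~\ref{s: rules}}
\label{s: proofs rules}

Assume $b<\infty$. Below, $C$ denotes a finite constant that depends only on
$\gamma$ and the model, and may change from line to line. We have $\mu_t\leq
C(t+1)^{-\gamma}$ for all $t\geq0$.

We first prove the crude bound
\begin{equation}
	\label{crude}
	n^\gamma\ell_n(p) \leq C\,\frac{(\ln(1/p))^\gamma}{p},
	\qquad n\geq1,\quad 0<p\leq\half,
\end{equation}
which shows in particular that $g$ is finite. Let $r=\lceil72\ln(2/p)\rceil$.
If $r>n$, the bound follows from Markov's inequality $\ell_n(p)\leq1/p$.
Otherwise, put $t=\lfloor n/r\rfloor$ and $D=\{\bar f_{r,t}>\frac5{12}\}$.
Hoeffding's inequality gives $P(D)\geq1-\half p$, so the event
$D\cap\{\LR_n\geq\ell_n(p)\}$ has null probability at least~$\half p$. Hence
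\[
	\half p\,\ell_n(p) \leq Q(D) \leq \tfrac{12}{5}E_Qf_t
	\leq \tfrac65\mu_t \leq C\,(r/n)^\gamma,
\]
which proves Equation~\eqref{crude}.

\medskip\noindent
\textit{Part~(a).} We may discard the indices with $g(p_i)=0$, and assume that
some remain. Divide the remaining indices into groups according to the integer
power~$z$ of~2 for which $z<g(p_i)\leq2z$. Let $z_1<\dots<z_{K'}$ be the
powers that occur, so that $K'\leq K$, and let $q_j$ be the largest~$p_i$ in
the group of~$z_j$. The $p_i$ in that group add up to at most~$2q_j$, hence
\[
	\sum_i p_i\,g(p_i) \leq 4\sum_j q_jz_j.
\]
We apply Theorem~\ref{thm: median} with the $K'$ thresholds
$y_{j,n}=z_j(n+1)^{-\gamma}$. Since $g(q_j)>z_j$, we have $P(\LR_n\geq
y_{j,n})\geq q_j$ for all large~$n$. With $H(M)=\sum_{n<M}(n+1)^{-\gamma}$,
which tends to infinity because $\gamma\leq1$, we find
\[
	\bigl(H(K'M)-O(1)\bigr)\sum_jq_jz_j \leq 32K'\,\bigl(b+o(1)\bigr)\,H(M)
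	\qquad\text{as } M\to\infty.
\]
The ratio $H(K'M)/H(M)$ tends to $(K')^{1-\gamma}$, also when $\gamma=1$.
Therefore $\sum_jq_jz_j\leq32\,b\,K^\gamma$, which gives the stated
inequality.

If $p\,g(p)\geq\err>0$ for arbitrarily small~$p$, then we can choose
the~$p_i$ among these values and obtain $\err K\leq128\,b\,K^\gamma$ for
every~$K$. This is impossible when $\gamma<1$.

\medskip\noindent
\textit{Part~(b).} For $\gamma=1$ this is part~(a) with $K=1$, so let
$\gamma>1$. Fix $z\geq2$, and let $m$ be the smallest power of~2 with
$m\geq72\ln z$. Let $s\geq1$ be a power of~2, and put $N=ms$. We use the
notation of Section~\ref{s: proofs median} with $K=1$ and the constant
threshold $y=zN^{-\gamma}$, and we treat the events $\{\sigma_s\leq n\}$ and
$\{\sigma_s>n\}$ separately.

Since $\mu_t\to0$, Equation~\eqref{sigma} shows that each~$T_n$ is finite
$Q$-almost surely. So we may take $D_n=\{\sigma_s\leq n\}$ in
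Equation~\eqref{count}. Then
\[
	\nu_k \leq T_k\,\one\{\sigma_s\leq k\}
	\leq \sum_{t\geq0}\one\{\sigma_t\leq k,\ \sigma_s\leq k\},
\]
and Equation~\eqref{budget} gives
\begin{equation}
	\label{slow}
	\sum_{n\geq0}E_Q(G_n;\,\sigma_s\leq n)
	\leq 28\sum_{t\geq0}\min(\mu_t,\mu_s) \leq Cs^{1-\gamma}.
\end{equation}

On $\{\sigma_s>n\}$, the conditional mean of~$e_s(\theta)$ given~$\F_n$ is at
most~$\frac14$. So the conditional probability that $e_s(\theta)\leq\frac13$
is at least~$\frac14$. Let $\tau$ be the smallest $t\in\{1,2,4,\dots\}$ with
$e_t(\theta)\leq\frac13$, and $\tau=\infty$ if there is none. Then
\[
	E_Q(G_n;\,\sigma_s>n) \leq 4\,E_Q(G_n;\,\tau\leq s).
\]
For $t\geq2$ we have $Q(\tau=t)\leq Q(e_{t/2}(\theta)>\frac13)\leq
\frac32\mu_{t/2}$. Hence $Q(\tau=t)\leq Ct^{-\gamma}$, and this also holds for
$t=1$.

For a power of~2 with $1\leq t\leq s$, let $R_t=\{\bar
f_{N/t,t}\leq\frac5{12}\}\in\F_N$. By Hoeffding's inequality $P(R_t)\leq
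e^{-N/(72t)}$, and on $\{\tau=t\}$ the same bound holds for
$Q(R_t^c\mid\theta)$. Since $G_n\leq\min(1,yZ_n)$, we obtain for $n\geq N$
that
\[
	E_Q(G_n;\,\tau=t) \leq y\,P(R_t)+Q(R_t^c,\,\tau=t)
	\leq (y+Ct^{-\gamma})\,e^{-N/(72t)}.
\]
We write $N/t=2^jm$ and sum over $j\geq0$. This gives
\begin{equation}
	\label{fast}
	E_Q(G_n;\,\sigma_s>n)
	\leq 4N^{-\gamma}\sum_{j\geq0}\bigl(z+C(2^jm)^\gamma\bigr)\,e^{-2^jm/72}
	\leq CN^{-\gamma}.
\end{equation}
The last constant does not depend on~$z$, because $z\,e^{-2^jm/72}\leq
z^{1-2^j}\leq2^{1-2^j}$ and $\sum_{k\geq1}k^\gamma e^{-k/72}$ is finite.

Equations \eqref{EG}, \eqref{slow} and~\eqref{fast} together show that
\[
	\sum_{n=N}^{2N-1} zN^{-\gamma}\,P(\LR_n\geq zN^{-\gamma})
	\leq CN^{1-\gamma}m^{\gamma-1}.
\]
If $g(p)>2^\gamma z$ and $s$ is large, then each probability on the left is at
least~$p$. Since $m\leq144\ln z$, we conclude that $pz\leq C(\ln
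z)^{\gamma-1}$. For small~$p$ we take $z=2^{-\gamma-1}g(p)$, provided this is
at least~2; otherwise $p\,g(p)=O(p)$ and there is nothing to prove. By
Equation~\eqref{crude} we have $\ln z=O(\ln(1/p))$, and part~(b) follows.

\subsection{Proofs for Section~\ref{s: constant}}
\label{s: proofs constant}

For $0<q<1$ we write $\norm{\xi}_q=(E_P\,\xi^q)^{1/q}$, and for $\lambda>0$ we
put $q(\lambda)=\lambda/(1+\lambda)$. We claim that in every model, for all
integers $r,n\geq1$,
\begin{equation}
	\label{norms}
	\norm{\LR_{rn}}_{q(r\lambda)} \leq \norm{\LR_n}_{q(\lambda)}.
\end{equation}
Trading the exponent of such a norm against another parameter is reminiscent
of reverse hypercontractivity, which \cite{liu2020} applied to hypothesis
testing. Here H\"older's inequality is enough.

Let $q=q(\lambda)$, $\err>0$ and $v=(\LR_n+\err)^{q-1}$, with $v=0$ where
$\LR_n=\infty$. Let $w$ be the geometric mean of the values of~$v$ on the
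first $r$ blocks of length~$n$, and put $\kappa=E_P(\LR_n+\err)^q$. A
geometric mean is at most the arithmetic mean, so
\[
	E_P(\LR_{rn}\,w) \leq E_Qw \leq E_Qv = E_P(\LR_n\,v) \leq \kappa.
\]
By independence, $E_Pw^{-r\lambda}=(E_Pv^{-\lambda})^r=\kappa^r$. H\"older's
inequality now gives
\[
	\norm{\LR_{rn}}_{q(r\lambda)}
	\leq E_P(\LR_{rn}\,w)\,\bigl(E_Pw^{-r\lambda}\bigr)^{1/(r\lambda)}
	\leq \kappa^{1+1/\lambda} = \kappa^{1/q},
\]
and Equation~\eqref{norms} follows on letting $\err\downarrow0$.

Now suppose that $n^\gamma\LR_n$ converges in distribution to~$Y$. Tightness
gives $b<\infty$. Quantile functions converge at all continuity points of the
limit. Hence $n^\gamma\ell_n(p)\to g(p)$ for almost every~$p$, and $Y$ is
distributed as~$g(U)$ with $U$ uniform on~$(0,1)$. By Equation~\eqref{crude}
and dominated convergence, $n^\gamma\norm{\LR_n}_q\to\norm{Y}_q<\infty$ for
all $q<1$. Equation~\eqref{norms} therefore shows that the function
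\[
	J(\lambda)=\lambda^{-\gamma}\,\norm{Y}_{q(\lambda)}
\]
satisfies $J(r\lambda)\leq J(\lambda)$ for all integers $r\geq1$. Since
$\norm{Y}_q$ is non-decreasing in~$q$, it follows that
$J(\lambda')\leq(1+1/r)^\gamma J(\lambda)$ whenever
$r\lambda\leq\lambda'\leq(r+1)\lambda$. So as $\lambda\to\infty$, $J(\lambda)$
converges to its infimum~$J_\infty$. In terms of $s=1/(1+\lambda)$, this says
\[
	s^\gamma E\,Y^{1-s}
	= (1-s)^\gamma\,\lambda^{-\gamma s}\,J(\lambda)^{1-s} \to J_\infty
	\qquad\text{as } s\downarrow0.
\]

Let $F(x)=E(Y;\,Y\leq e^x)$ for $x\geq0$, and $F(x)=0$ for $x<0$. The
Laplace--Stieltjes transform $\hat F(s)$ differs from $E\,Y^{1-s}$ by at
most~1. Karamata's Tauberian theorem \citep[Theorem~1.7.1]{bingham1987} states
that for a non-decreasing right-continuous~$F$ that vanishes on the negative
axis, $s^\gamma\hat F(s)\to J_\infty\in[0,\infty)$ implies
\[
	x^{-\gamma}F(x)\to A:=J_\infty/\Gamma(1+\gamma)
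	\qquad\text{as } x\to\infty.
\]
Put $I(p)=\int_p^1g$ and $L=\ln(1/p)$. The event $\{U<p\}$ contributes at
most~1 to~$F(L)$, while on $\{U\geq p\}$ we have $g(U)\leq CL^\gamma e^L$ by
Equation~\eqref{crude}. Hence, for small~$p$,
\[
	F(L)-1 \leq I(p) \leq F(L+\gamma\ln L+C),
\]
and so $I(p)/L^\gamma\to A$.

Next we bound~$A$. By Hoeffding's inequality, the event $\{\bar
f_{r,t}>\half-s\}$ has null probability at least $1-e^{-2rs^2}$. By the
Neyman--Pearson lemma, its probability under~$Q$ is at least the integral
of~$\ell_{rt}$ over $(e^{-2rs^2},1)$. Thus
\[
	\half\mu_t \geq E_Q\bar f_{r,t}
	\geq \int_0^{1/2}Q\bigl(\bar f_{r,t}>\half-s\bigr)\,ds
	\geq \int_0^{1/2}\!\int_{e^{-2rs^2}}^1\ell_{rt}(p)\,dp\,ds.
\]
We multiply by~$t^\gamma$, and let first~$t$ and then~$r$ tend to infinity.
Fatou's lemma gives
\[
	\frac b2 \geq \liminf_{r\to\infty}\int_0^{1/2}
		r^{-\gamma}I\bigl(e^{-2rs^2}\bigr)\,ds
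	\geq A\int_0^{1/2}(2s^2)^\gamma\,ds
	= \frac{A}{2^{\gamma+1}(2\gamma+1)},
\]
which is the stated bound.

Finally, $I(e^{-L})=\int_0^Lh(x)\,dx$ with $h(x)=e^{-x}g(e^{-x})$. The
monotone density theorem \citep[Theorem~1.7.2]{bingham1987} states that if $h$
is eventually monotone and $L^{-\gamma}\int_0^Lh\to A$, then
$L^{1-\gamma}h(L)\to\gamma A$. This completes the proof of Theorem~\ref{thm:
constant}.

\subsection{Proofs for Section~\ref{s: examples}}
\label{s: proofs examples}

In our model, an unknown fraction of the observations satisfies linear
equations with secret coefficients. A system with $j$~unknowns typically looks
like noise until more than $j$~equations have been seen. This threshold effect
is the idea behind the secret-sharing scheme of \cite{blakley1979}. We use one
system for each~$j$, and choose the field sizes so that $k$~informative
observations produce a likelihood ratio of~$2^{a_k}$.

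Put $d_0=a_1$, and $d_j=a_{j+1}-2a_j+a_{j-1}$ for $j\geq1$. These are
non-negative integers with $d_0\geq1$, and
\begin{equation}
	\label{ak}
	a_k=\sum_{j<k}d_j\,(k-j).
\end{equation}
From now on, $j$ ranges over the indices with $d_j\geq1$, and $\mathbb F_j$ is
the field with $2^{d_j}$ elements. An observation is a pair $X=(U,V)$, where
\[
	U\in(0,1), \qquad V=(\alpha_j,\beta_j)_j, \qquad
	\alpha_j\in(\mathbb F_j)^j, \quad \beta_j\in\mathbb F_j.
\]
Under~$H_0$ all these components are independent and uniform.

The parameter is $\theta=(\omega,(\eta_j)_j)$. Under the prior its components
are independent, $\omega$ has density $\gamma\omega^{\gamma-1}$ on~$(0,1)$,
and $\eta_j$ is uniform on~$(\mathbb F_j)^j$. Given~$\theta$, an observation
is generated as under~$H_0$, except that if $U\leq\omega$, then
every~$\beta_j$ is replaced by the inner product $\alpha_j\cdot\eta_j$. For
$j=0$ this inner product is zero.

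We first compute the likelihood ratio. Consider $k$ observations for which the
replacement is made, and condition on their vectors~$\alpha_j$. For each~$j$
these are the rows of a $k\times j$ matrix~$M_j$ over~$\mathbb F_j$, of
rank~$r_j$, say. After averaging over the~$\eta_j$, the vectors
$B_j\in(\mathbb F_j)^k$ formed by the values of~$\beta_j$ are independent,
and $B_j$ is uniform on the column space of~$M_j$. Under~$H_0$, it is uniform
on all of~$(\mathbb F_j)^k$.

The usual count of linearly independent vectors shows that $r_j=\min(j,k)$
with probability
\begin{equation}
	\label{rank}
	\prod_{i=\abs{k-j}+1}^{\max(j,k)}\bigl(1-2^{-d_ji}\bigr)
	\geq \prod_{i>\abs{k-j}}4^{-2^{-i}} = 4^{-2^{-\abs{k-j}}},
\end{equation}
where we used $1-x\geq4^{-x}$ on $[0,\half]$. By the Borel--Cantelli lemma,
almost surely $r_j=k$ for all but finitely many~$j$. The joint density of the
$k$ variables~$V$ with respect to their null distribution is therefore
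\[
	W_k=\prod_j 2^{d_j(k-r_j)}\,
		\one\{B_j\text{ lies in the column space of }M_j\},
\]
where all but finitely many factors equal~1. We put $W_0=1$. Since $W_k$ is a
density, $E_PW_k=1$.

We have $\sum_j2^{-\abs{k-j}}\leq3$. So by Equation~\eqref{rank}, all ranks
are maximal with probability at least~$2^{-6}$. Given such matrices,
Equation~\eqref{ak} shows that $W_k=2^{a_k}$ with null probability~$2^{-a_k}$.
Hence
\begin{equation}
	\label{Wk}
	P(W_k=2^{a_k}) \geq 2^{-a_k-6} = 2p_k.
\end{equation}

Now take $n$ observations, and order them so that $U_{(1)}<\dots<U_{(n)}$. Put
$U_{(0)}=0$ and $U_{(n+1)}=1$, and let $W_k$ be computed from the first~$k$
observations in this order. Integrating over~$\omega$ gives
\[
	\LR_n=\sum_{k=0}^n\bigl(U_{(k+1)}^\gamma-U_{(k)}^\gamma\bigr)\,W_k.
\]
Under~$H_0$, the reordered variables~$V$ are i.i.d.\ and independent of the
order statistics. Because of the factor with $j=0$, the probability that
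$W_k\neq0$ for some $k\geq m$ is at most~$2^{-m}$. For fixed~$m$, the vector
$(nU_{(1)},\dots,nU_{(m)})$ converges in distribution to $(S_1,\dots,S_m)$,
where $0=S_0<S_1<\cdots$ are the arrival times of a Poisson process of rate~1.
It follows that $n^\gamma\LR_n$ converges in distribution to
\[
	Y=\sum_{k\geq0}\bigl(S_{k+1}^\gamma-S_k^\gamma\bigr)\,W_k.
\]
Here the sequence $(W_k)$ is independent of the Poisson process, and almost
surely only finitely many terms are non-zero.

The sum of the first three terms has mean $E\,S_3^\gamma=\half\Gamma(3+\gamma)$,
and the other terms all vanish with probability at least~$\frac78$. So $Y\geq
2\,\Gamma(3+\gamma)$ has probability at most $\frac14+\frac18<\half$, which
implies $b\leq2\,\Gamma(3+\gamma)$.

The random variables $k^{1-\gamma}(S_{k+1}^\gamma-S_k^\gamma)$, $k\geq1$, are
almost surely positive. By the law of large numbers and the mean value
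theorem, they converge in distribution to $\gamma$ times a standard
exponential variable. Hence there is a $c_1>0$, depending only on~$\gamma$,
such that each of them exceeds~$c_1$ with probability greater than~$\half$.
Keeping only the $k$th term of~$Y$ and using Equation~\eqref{Wk}, we find
\[
	P\bigl(Y>c_1k^{\gamma-1}2^{a_k}\bigr) > p_k.
\]
By convergence in distribution, the same holds with $n^\gamma\LR_n$ in place
of~$Y$ for all large~$n$. Thus $g(p_k)\geq c_1k^{\gamma-1}2^{a_k}$, and
Theorem~\ref{thm: examples} follows with $c=2^{-7}c_1$.

\section{Discussion and conclusion}
\label{s: discussion}

In the derivation of Equation~\eqref{KM}, the factors $\sqrt n$ and
$\sqrt{\ln(1/p)}$ appear to have different origins: the first comes from the
width of the likelihood and the second from the normal tail. Our results show
that for a point null hypothesis in a repeated experiment, the first factor
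forces a loss of at least the second at most $p$-values. The formula of Kager
and Meester thus describes the most favorable case, up to a constant and
outside an exceptional set. The exceptional set is unavoidable when
$\gamma<1$, which includes the one-parameter rate $\gamma=\half$, and it
disappears from the two-parameter rate $\gamma=1$ onwards.

There are some limitations. Theorem~\ref{thm: median} holds for finite
samples, but in the other theorems $n$ tends to infinity at fixed~$p$. We have
not optimized the constants, and our results do not dispute the numerical
usefulness of the $3p\sqrt n$ rule at conventional significance levels. The
models of Theorem~\ref{thm: examples} are artificial; their purpose is to show
that Theorem~\ref{thm: rules} cannot be improved in order without further
assumptions.

We do not know the largest possible value of~$A/b$ for $\gamma=\half$. The
coin has $A/b\approx0.90$, and Theorem~\ref{thm: constant} gives the upper
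bound~$2\sqrt2$. It would also be useful to find conditions under which
Theorem~\ref{thm: median} extends to null hypotheses with nuisance parameters.
The remark in Section~\ref{s: median} shows that some condition is necessary.

\end{document}
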